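# Convex Hulls Determine the Reachable Sets of Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information is lost when a reachable set is replaced with its convex hull. For analytic systems with an invertible disturbance matrix and analytic, positively curved uncertainty sets, we show that none is lost. If the reachable sets of two such systems have the same convex hull, then they are equal, holes included. The hull also determines the cohomology of the set of disturbances that lead to each state, and the reachable set depends on its hull in a Hölder continuous way. The proofs read the Pontryagin Maximum Principle as a bound on the microsupport of a sheaf, which also yields a comparison principle for arbitrary convex uncertainty sets. Finally, we characterize when the hull determines the reachable set of a system that is only smooth, and we treat rectangular uncertainty sets and non-invertible disturbance matrices.

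## I. Introduction

Robust controllers are usually designed from convex approximations of reachable sets. To check a convex constraint, the convex hull is all that is needed. To check that an obstacle is avoided, the hull appears to be of limited use, since it fills in every dent and hole of the reachable set.

Let $n\ge2$, $T>0$, and let $\mathcal W\subset\mathbb R^m$ and $\mathcal X_0\subset\mathbb R^n$ be sets of disturbances and initial states. A *system* $\Sigma=(f,g,\mathcal W,\mathcal X_0,T)$ evolves according to
$$\dot x(t)=f(t,x(t))+g(t,x(t))w(t),\qquad x(0)=x^0. \tag{1}$$
We write $x_u$ for the solution associated with $u=(w,x^0)$, and set
$$\mathcal U=L^\infty([0,T],\mathcal W)\times\mathcal X_0,\qquad \mathcal X_t=\{x_u(t):u\in\mathcal U\},\qquad \mathcal X=\mathcal X_T .$$
When $g$ is invertible and the uncertainty sets are positively curved, Lew, Bonalli, and Pavone [1] proved that the convex hull $\mathrm H(\mathcal X)$ satisfies
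$$\mathrm H(\mathcal X)=\mathrm H(F(\mathcal S^{n-1})), \tag{2}$$
where $F$ maps an initial adjoint vector on the unit sphere to the endpoint of an extremal trajectory. They name the gap between $\mathcal X$ and $\mathrm H(\mathcal X)$ as a limitation of the approach. This suggests the following question.

*Can two different reachable sets have the same convex hull?*

Our main result is that they cannot if the systems are analytic and satisfy the assumptions of [1]. For any two such systems $\Sigma$ and $\Sigma'$, whose dynamics, uncertainty sets, and horizons may all differ,
$$\mathrm H(\mathcal X)=\mathrm H(\mathcal X')\quad\Longrightarrow\quad\mathcal X=\mathcal X', \tag{3}$$
see Theorem 1. There is no small-time assumption, and $\mathcal X$ may have corners and holes. We complete this result by:

- proving a comparison principle that needs no analyticity, invertibility, or curvature (Theorem 2),
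- deriving a Hölder error bound for (3), and showing that no exponent works for all analytic systems (Theorem 3 and Lemma 7),
- characterizing the hulls for which (3) holds among smooth systems (Theorem 4),
- showing that (3) fails in general for rectangular $\mathcal W$ and for $m<n$, but holds for nonholonomic systems such as the unicycle (Theorem 5).

*Outline:* Sections II and III cover earlier work and background. The main results are stated in Section IV and proved in Section V. Error bounds are stated in Section VI and proved in Section VII. Sections VIII and IX examine the assumptions, and Section X concludes.

## II. Related work

*1) Convex and non-convex approximations:* Many reachability methods propagate convex sets [2]. Such methods can be exact when the reachable set is convex, and conditions for this are given in [3]. Recent work on non-convex reachable sets includes sample complexity bounds [4] and certificates based on a topological index [5]. These works, like [1], start from the dynamics or from sampled trajectories. We know of no earlier result that recovers a non-convex reachable set from its hull.

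*2) On contact geometry and reachability:* The closest result is the proof of the Legendrian Low conjecture by Chernov and Nemirovski [6]. They show that causality between two events can be read from the Legendrian spheres of light rays through them, and they note in [6, Sec. 10] that this does not require knowing the metric. If $\mathcal X_0$ is a point, $g$ is invertible, and $\mathcal W$ is an ellipsoid, then (1) describes the causal curves of a Lorentzian metric. In that case, their theorem already implies that the endpoints of all extremals, with their adjoint directions, determine $\mathcal X$. Lemma 6 and Theorem 2 strengthen this fact to cover cohomology, inclusions, and arbitrary $g$ and convex $\mathcal W$.

Our main tool is the theorem of Guillermou, Kashiwara, and Schapira [7], from whom we also take the idea of transporting a sheaf and examining its support. Lemma 5 is an infinite-dimensional, constrained version of the direct image estimate in [8, Prop. 5.4.4]. Sheaves are applied to limits of contact transformations in [9].

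*3) On analytic continuation:* Our error bound uses propagation of smallness [10], [11]. The dimension count in Corollary 1 follows Sontag [12].

## III. Notations and preliminary results

*1) Notations:* We write $B(x,r)$ for a closed ball, $d_A(x)$ for the distance from $x$ to $A$, and $d_H$ for the Hausdorff distance. The sphere $\mathcal S^{n-1}$ carries its surface measure. Primes denote objects associated with a second system $\Sigma'$ on $\mathbb R^n$.

*2) Convex geometry:* The following facts are in [13]. The support function $\sigma_A(p)=\max_{a\in A}p^\top a$ of a compact set $A$ is convex and Lipschitz. Where it is differentiable, $\nabla\sigma_A(p)$ is the unique maximizer. Moreover,
$$d_H(\mathrm H(A),\mathrm H(A'))=\max_{\mathcal S^{n-1}}|\sigma_A-\sigma_{A'}|.$$
The extreme points of $\mathrm H(A)$ belong to $A$, and their hull is $\mathrm H(A)$. An *ovaloid* is a smooth boundary of a convex body with positive principal curvatures. If $A$ is a point or is bounded by an ovaloid, then $\sigma_A$ is smooth away from the origin.

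*3) Analytic functions:* The next result follows from [10] or [11, Thm. 4], and Cauchy's estimates.

**Lemma 1 (Propagation of smallness).** *For every dimension $k$ and $\mu>0$, there are $C,\vartheta>0$ with the following property. Let $q$ be holomorphic and bounded by $1$ on the ball of radius $4$ in $\mathbb C^k$. If $|q|\le\tau$ on a subset of the real unit ball of measure at least $\mu$, then $|q|\le C\tau^\vartheta$ on the real unit ball.*

*4) Sheaves and microsupports:* By a *sheaf* we mean an object of the derived category of sheaves of abelian groups [8]. For a sheaf $\mathcal F$ on $\mathbb R^k$, let $S(\mathcal F)$ be the closure in $\mathbb R^k\times(\mathbb R^k\setminus\{0\})$ of the set of pairs $(y,\nabla\varphi(y))$ such that $\varphi$ is $C^1$, $\nabla\varphi(y)\ne0$, and
$$\big(R\Gamma_{\{\varphi\le\varphi(y)\}}\mathcal F\big)_y\ne0 .$$
This is the microsupport of $\mathcal F$ without its zero section. We have reversed the usual sign, so that the constant sheaf on a convex body has its outward normals as microsupport.

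**Lemma 2 (Local constancy [8, Prop. 5.4.5]).** *If $S(\mathcal F)$ has no point above an open set, then the cohomology sheaves of $\mathcal F$ are locally constant on that set.*

**Lemma 3 (Transport of sheaves [7, Prop. 3.12 and Cor. 1.7]).** *Let $h(t,x,p)$ be smooth for $p\neq0$ and positively homogeneous of degree one in $p$, with $\nabla_ph$ and $\nabla_xh/\|p\|$ bounded. Let $\Phi_{s,t}$ be the flow of $(\dot x,\dot p)=(\nabla_ph,-\nabla_xh)$. Let $A\subseteq\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ be closed and invariant under positive scalings of $p$. Fix $s\in\mathbb R$ and a sheaf $\mathcal F$ on $\mathbb R^n$ with $S(\mathcal F)\subseteq A$.*

*Then, up to isomorphism, there is a unique sheaf $\mathcal G$ on $\mathbb R\times\mathbb R^n$ whose slice $\mathcal G_s$ at time $s$ is $\mathcal F$ and that satisfies*
$$S(\mathcal G)\subseteq\{(t,x,-h(t,x,p),p):(x,p)\in\Phi_{s,t}(A)\}.$$
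*Its slices satisfy $S(\mathcal G_t)\subseteq\Phi_{s,t}(A)$, and each slice determines $\mathcal G$ up to isomorphism. If $\mathcal F$ has compact support, then so does $\mathcal G_t$, and $R\Gamma(\mathbb R^n,\mathcal G_t)\simeq R\Gamma(\mathbb R^n,\mathcal F)$.*

These results are stated in [7], [8] for bounded or locally bounded complexes. They also hold for unbounded complexes, see [14] and [15, Sec. 6], and we use them in that form.

## IV. From $\mathrm H(\mathcal X)$ to $\mathcal X$

We use three assumptions. The first applies to every system in this paper.

**Assumption 1 (Smooth dynamics and convex uncertainty).** The maps $f$ and $g$ are smooth on $\mathbb R\times\mathbb R^n$, and they and each of their derivatives are bounded. The sets $\mathcal W$ and $\mathcal X_0$ are nonempty, compact, and convex.

Boundedness can be arranged with a cutoff whenever trajectories stay in a bounded set.

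**Assumption 2 (Invertibility and curvature).** We have $m=n$, and $g$ is invertible with bounded inverse. The boundary of $\mathcal W$ is an ovaloid, and $\mathcal X_0$ is a point or is bounded by an ovaloid.

Together, these are the assumptions of [1], with $C^\infty$ data.

**Assumption 3 (Analyticity in the state).** There is $\beta\ge1$ such that $\|\partial^\alpha\varphi\|\le\beta^{|\alpha|+1}\alpha!$ for all multi-indices $\alpha$ in the following cases:

- $\varphi=f(t,\cdot)$ or $g(t,\cdot)$, on $\mathcal X_t+B(0,1/\beta)$, for every $t\in[0,T]$;
- $\varphi=\sigma_{\mathcal W}$ or $\sigma_{\mathcal X_0}$, on $\{1/2\le\|p\|\le2\}$.

Assumption 3 holds for ellipsoidal uncertainty sets with polynomial or trigonometric dynamics, and with neural feedback laws that use softplus or tanh activations.

We equip $\mathcal U$ with the weak topology of $L^2\times\mathbb R^n$, which makes it compact, convex, and metrizable. The endpoint map $E(u)=x_u(T)$ is continuous. Its fiber $E^{-1}(y)$ is the set of all disturbances and initial states that lead to $y$.

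**Theorem 1 (The hull determines the reachable set).** *Let $\Sigma$ and $\Sigma'$ satisfy Assumptions 1–3. Suppose that $\mathrm H(\mathcal X)=\mathrm H(\mathcal X')$, or only that $\sigma_{\mathcal X}=\sigma_{\mathcal X'}$ on a subset of $\mathcal S^{n-1}$ of positive measure. Then $\mathcal X=\mathcal X'$. Moreover, for every $y\in\mathbb R^n$, the fibers $E^{-1}(y)$ and $E'^{-1}(y)$ have isomorphic integral Čech cohomology groups.*

**Example 1 (A hole).** Let $n=2$, $\mathcal W=B(0,1)$, $\mathcal X_0=\{(1,0)\}$, $T=2\pi$, and
$$\dot x=\frac{0.01+\|x\|^2}{1+\|x\|^2}\,w .$$
The maximal speed on the unit circle exceeds $1/2$, so $\mathcal X$ contains this circle. Reaching the origin takes time at least $\int_0^1(0.01+r^2)^{-1}\mathrm dr>14$. Thus $\mathcal X$ has a hole. By Theorem 1, every system satisfying Assumptions 1–3 with the same hull has the same hole.

For parametric families, finitely many support hyperplanes suffice.

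**Corollary 1 (Finitely many directions).** *Let $\Sigma_\omega$, $\omega\in[0,1]^r$, satisfy Assumptions 1–3. Suppose that the maps $F_\omega(z)$ in (2) are jointly analytic in $(\omega,z)$ near $[0,1]^r\times\mathcal S^{n-1}$. Then, for almost every choice of $2r+1$ directions, the support values in these directions determine the reachable set within the family.*

Our second result concerns the equations of the Pontryagin Maximum Principle (PMP). An *extremal arc* of $\Sigma$ is a solution $(x,p)$ on $[0,T]$, with $p\ne0$, of
$$\dot x=f+gw,\qquad \dot p=-(\nabla f+\nabla g\,w)^\top p,\qquad w(t)\in\arg\max_{v\in\mathcal W}p(t)^\top g(t,x(t))v. \tag{4}$$
Here $\nabla g\,w$ is the Jacobian of $x\mapsto g(t,x)w$. The *front* $\Lambda\subset\mathbb R^n\times\mathcal S^{n-1}$ is the set of terminal values $(x(T),p(T))$ of the extremal arcs that satisfy
$$\|p(T)\|=1,\qquad x(0)\in\arg\max_{x^0\in\mathcal X_0}p(0)^\top x^0. \tag{5}$$

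Under Assumption 2, (4) is the Hamiltonian system of the smooth function
$$h(t,x,p)=p^\top f(t,x)+\sigma_{\mathcal W}(g(t,x)^\top p). \tag{6}$$
After normalizing $p$, its flow over $[0,T]$ gives a bi-Lipschitz diffeomorphism $\phi$ of $\mathbb R^n\times\mathcal S^{n-1}$. The front is then the image of the embedding
$$\Gamma(z)=(F(z),N(z))=\phi(\nabla\sigma_{\mathcal X_0}(z),z),\qquad z\in\mathcal S^{n-1},$$
whose first component is the map $F$ in (2). Under Assumption 3, $\Gamma$ is analytic, see Lemma 8.

**Theorem 2 (Comparison principle).** *Let $\Sigma$ and $\Sigma'$ satisfy Assumption 1. Suppose that every extremal arc of $\Sigma'$ with $(x(T'),p(T'))\in\Lambda$ satisfies $x(0)\in\mathcal X_0'$. Then $\mathcal X\subseteq\mathcal X'$.*

The hypothesis directly gives only that the endpoints of the extremals of $\Sigma$ lie in $\mathcal X'$. The theorem adds that $\mathcal X$ cannot cover a hole of $\mathcal X'$.

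**Corollary 2 (Lipschitz dependence on the front).** *Let $\Sigma'$ satisfy Assumptions 1 and 2. There is a constant $L$ such that every $\Sigma$ satisfying Assumption 1 obeys*
$$\sup_{y\in\mathcal X}d_{\mathcal X'}(y)\le L\sup_{\lambda\in\Lambda}d_{\Lambda'}(\lambda).$$

## V. Proofs of Theorems 1 and 2

We attach to $\Sigma$ the sheaf $\mathcal F=RE_*\mathbb Z_{\mathcal U}$ on $\mathbb R^n$. Since $\mathcal U$ is compact, the stalk $\mathcal F_y$ computes the Čech cohomology of $E^{-1}(y)$ by proper base change. Also, $\mathcal U$ is contractible. Therefore,
$$\mathcal X=\{y:\mathcal F_y\ne0\},\qquad R\Gamma(\mathbb R^n,\mathcal F)\simeq\mathbb Z. \tag{7}$$
We first bound $S(\mathcal F)$ by the front. We then show that the front determines $\mathcal F$, and that the hull determines the front.

### A. Extremals as critical points of the endpoint map

For $u=(w,x^0)$ and $v=(\bar w,\bar x^0)$ in $\mathcal U$, let $DE(u;v)$ be the derivative of $s\mapsto E(u+s(v-u))$ at $s=0$. The variational equation gives
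$$d^\top DE(u;v)=p(0)^\top(\bar x^0-x^0)+\int_0^Tp(t)^\top g(t,x_u(t))(\bar w(t)-w(t))\,\mathrm dt, \tag{8}$$
where $p$ solves the adjoint equation in (4) along $u$, with $p(T)=d$. Weak convergence of $u$ implies uniform convergence of $x_u$ and $p$, because their equations are affine in $w$. Hence $DE(\cdot\,;v)$ is continuous on $\mathcal U$ for every $v$.

**Lemma 4 (Description of the front).** *A pair $(y,d)\in\mathbb R^n\times\mathcal S^{n-1}$ belongs to $\Lambda$ if and only if some $u\in E^{-1}(y)$ satisfies $d^\top DE(u;v)\le0$ for all $v\in\mathcal U$. In particular, $\Lambda$ is compact, and it contains $(y,d)$ whenever $y$ maximizes $d^\top y$ over $\mathcal X$.*

*Proof:* The right-hand side of (8) is nonpositive for all $v$ exactly when the maximality conditions in (4) and (5) hold. Compactness follows from the compactness of $\mathcal U$ and the continuity of $E$ and $DE(\cdot\,;v)$. The last claim is the first-order condition for a maximum. ∎

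### B. Reformulating the PMP as a bound on the microsupport

Let $\widehat\Lambda=\{(y,sd):(y,d)\in\Lambda,\ s>0\}$.

**Lemma 5 (The front contains the microsupport).** *Under Assumption 1, $S(\mathcal F)\subseteq\widehat\Lambda$.*

*Proof:* Let $\varphi$ be $C^1$, with $\nabla\varphi(y)\ne0$ and $(y,\nabla\varphi(y))\notin\widehat\Lambda$. Since $\widehat\Lambda$ is closed in $\{p\neq0\}$, it suffices to show that $(R\Gamma_{\{\varphi\le\varphi(y)\}}\mathcal F)_y=0$.

Set $J=\varphi\circ E-\varphi(y)$. Then
$$R\Gamma_{\{\varphi\le\varphi(y)\}}\mathcal F\simeq RE_*R\Gamma_{\{J\le0\}}\mathbb Z_{\mathcal U}.$$
By proper base change, it is enough to prove that $R\Gamma_{\{J\le0\}}\mathbb Z_{\mathcal U}$ has zero stalk at each $u\in E^{-1}(y)$. The convex open neighborhoods $V$ of $u$ in $\mathcal U$ form a basis and are contractible. Thus the cohomology of this stalk in degree $i$ is
$$\varinjlim_V\ \widetilde H^{i-1}(V\cap\{J>0\}), \tag{9}$$
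where $\widetilde H$ denotes reduced cohomology.

By Lemma 4, there is $v\in\mathcal U$ with $\nabla\varphi(y)^\top DE(u;v)>0$. By continuity, $\nabla\varphi(E(\tilde u))^\top DE(\tilde u;v)>0$ for all $\tilde u$ in a neighborhood $V_0$ of $u$. Let $r_s(\tilde u)=(1-s)\tilde u+sv$. If $s<1$ and $r_s(\tilde u)\in V_0$, then
$$\frac{\mathrm d}{\mathrm ds}J(r_s(\tilde u))=\frac{\nabla\varphi(E(r_s(\tilde u)))^\top DE(r_s(\tilde u);v)}{1-s}>0. \tag{10}$$

Let $V\subseteq V_0$ be a convex open neighborhood of $u$, and choose $\bar s\in(0,1)$ with $r_{\bar s}(u)\in V$. By (10), $J(r_{\bar s}(u))>0$, so $V\cap\{J>0\}$ is nonempty. Choose a convex open neighborhood $V_1\subseteq V$ of $u$ with $r_{\bar s}(V_1)\subseteq V\cap\{J>0\}$.

By convexity and (10), the maps $r_s$, $0\le s\le\bar s$, send $V_1\cap\{J>0\}$ into $V\cap\{J>0\}$. The first is the inclusion, and the last factors through the convex set $r_{\bar s}(V_1)$. So the inclusion is null-homotopic, and (9) vanishes in every degree. ∎

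### C. Recovering the sheaf from the front

**Lemma 6 (The front determines the sheaf).** *Let $\Sigma$ satisfy Assumption 1, and let $\Sigma'$ satisfy Assumptions 1 and 2. If $\Lambda\subseteq\Lambda'$, then $\mathcal F\simeq\mathcal F'$. In particular, $\mathcal X=\mathcal X'$.*

*Proof:* Let $A_0=\{0\}\times(\mathbb R^n\setminus\{0\})$. The time-one flow of the Hamiltonian $\sigma_{\mathcal X_0'}(p)$ maps $A_0$ onto $\{(\nabla\sigma_{\mathcal X_0'}(p),p):p\ne0\}$. The flow over $[0,T']$ of the Hamiltonian $h'$ in (6) maps this set onto $\widehat\Lambda'$.

By Lemma 5, $S(\mathcal F)\subseteq\widehat\Lambda'$. Using Lemma 3, we transport $\mathcal F$ backward along both flows. By (7), the resulting sheaf $\mathcal K$ has compact support and satisfies
$$S(\mathcal K)\subseteq A_0,\qquad R\Gamma(\mathbb R^n,\mathcal K)\simeq\mathbb Z.$$
By Lemma 2, its cohomology sheaves are locally constant on $\mathbb R^n\setminus\{0\}$. This set is connected and unbounded, so they vanish there. Hence $\mathcal K$ is supported at the origin, where its stalk is $R\Gamma(\mathbb R^n,\mathcal K)$. That is, $\mathcal K\simeq\mathbb Z_{\{0\}}$.

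The same argument transports $\mathcal F'$ to $\mathbb Z_{\{0\}}$. The uniqueness in Lemma 3 gives $\mathcal F\simeq\mathcal F'$, and (7) gives $\mathcal X=\mathcal X'$. ∎

### D. Concluding the proof of Theorem 1

*Proof of Theorem 1:* Suppose that $\sigma_{\mathcal X}=\sigma_{\mathcal X'}$ on a set $D\subseteq\mathcal S^{n-1}$ of positive measure. Both functions are Lipschitz and homogeneous, so their gradients agree at almost every $d\in D$. For these directions, Lemma 4 gives $(\nabla\sigma_{\mathcal X}(d),d)\in\Lambda\cap\Lambda'$.

Let $Z=\Gamma^{-1}(\Lambda')$, which is closed. We have shown that $N(Z)$ has positive measure. Since $N$ is Lipschitz, so does $Z$.

The front $\Lambda'$ is a compact embedded analytic submanifold, and $\Gamma$ is analytic. So each point of $Z$ has a connected neighborhood in which $Z$ is the zero set of an analytic function. Such a zero set is either null or the whole neighborhood. It follows that the interior of $Z$ is nonempty and closed. As $\mathcal S^{n-1}$ is connected, $Z=\mathcal S^{n-1}$.

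Thus $\Lambda\subseteq\Lambda'$, and Lemma 6 gives $\mathcal F\simeq\mathcal F'$. Both conclusions follow by taking stalks. ∎

*Proof of Corollary 1:* By (2), the support functions are $\sigma_\omega(d)=\max_zd^\top F_\omega(z)$. They are globally subanalytic in $(\omega,d)$, so the dimension theory of [16] applies. If $\sigma_\omega\ne\sigma_{\omega'}$, then Theorem 1 shows that the set of directions where they agree is null. Its dimension is therefore at most $n-2$.

Let $k=2r+1$. Consider the tuples $(\omega,\omega',d_1,\dots,d_k)$ such that $\sigma_\omega\ne\sigma_{\omega'}$ but $\sigma_\omega(d_i)=\sigma_{\omega'}(d_i)$ for all $i$. They form a set of dimension at most $2r+k(n-2)<k(n-1)$, whose projection to $(\mathcal S^{n-1})^k$ is thus null. Outside this projection, equal support values imply equal hulls, and Theorem 1 applies. ∎

### E. Proof of the comparison principle

*Proof of Theorem 2:* The Hamiltonian (6) of $\Sigma'$ may be nonsmooth, so we regularize it. Let $\varrho$ be a smooth, compactly supported probability density on $\mathbb R^{m'}$, and define
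$$h_j(t,x,p)=p^\top f'+\int\sigma_{\mathcal W'}\big(g'^\top p+\|p\|\zeta/j\big)\varrho(\zeta)\,\mathrm d\zeta .$$
Each $h_j$ satisfies the hypotheses of Lemma 3. Its Hamiltonian system is
$$\dot x=f'+g'w_j+O(1/j),\qquad \dot p=-(\nabla f'+\nabla g'\,w_j)^\top p, \tag{11}$$
where $w_j=\int\nabla\sigma_{\mathcal W'}(g'^\top p+\|p\|\zeta/j)\varrho(\zeta)\,\mathrm d\zeta$ belongs to $\mathcal W'$. By Euler's identity,
$$p^\top g'w_j\ge\sigma_{\mathcal W'}(g'^\top p)-O(\|p\|/j).$$

Consider a sequence of solutions of (11) with $j\to\infty$ and terminal values in $\Lambda$. Along a subsequence, $(x,p)$ converges uniformly and $w_j$ converges weakly. The last inequality shows that the limit is an extremal arc of $\Sigma'$, and its terminal value is in $\Lambda$. By hypothesis it starts in $\mathcal X_0'$, so it lies in $\mathcal X'_t$ at each time $t$. Hence, given $\epsilon>0$, for $j$ large enough, all solutions of (11) that end in $\Lambda$ satisfy
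$$d_{\mathcal X_t'}(x(t))\le\epsilon\quad\text{for all }t\in[0,T']. \tag{12}$$

Let $y\notin\mathcal X'$. Fix a constant disturbance in $\mathcal W'$, and let $y(\cdot)$ be the corresponding trajectory of $\Sigma'$ with $y(T')=y$. Then $y(t)\notin\mathcal X_t'$ for all $t$, since otherwise $y$ would be reachable. By continuity, there is $\epsilon>0$ with $d_{\mathcal X_t'}(y(t))>\epsilon$ on $[0,T']$. Choose $j$ such that (12) holds. By Lemma 5, we may apply Lemma 3 to $h_j$ with $s=T'$ and $A=\widehat\Lambda$. This gives a sheaf $\mathcal G$ with $\mathcal G_{T'}\simeq\mathcal F$.

The slice $\mathcal G_0$ has compact support. By (12) and Lemma 2, its cohomology sheaves are locally constant outside $\mathcal X_0'+B(0,\epsilon)$. The complement of this convex body is connected and unbounded, so the stalk of $\mathcal G$ at $(0,y(0))$ vanishes.

By (12), the curve $t\mapsto(t,y(t))$ avoids the projection of $S(\mathcal G)$ to $\mathbb R\times\mathbb R^n$, which is closed. By Lemma 2, the stalks of $\mathcal G$ vanish along the whole curve. Thus $\mathcal F_y=0$, and $y\notin\mathcal X$ by (7). ∎

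*Proof of Corollary 2:* Let $\epsilon=\sup_\Lambda d_{\Lambda'}$, and let $L_1$ be a Lipschitz constant of $\phi'^{-1}$. Every extremal arc of $\Sigma'$ that ends in $\Lambda$ starts in $\mathcal X_0'+B(0,L_1\epsilon)$. By Theorem 2, $\mathcal X$ is contained in the reachable set of $\Sigma'$ from this enlarged initial set. That reachable set lies in $\mathcal X'+B(0,L_1L_2\epsilon)$, where $L_2$ is a Lipschitz constant of $E'$ in the initial state. Take $L=L_1L_2$. ∎

### F. Discussion and insights

Analyticity alone does not explain Theorem 1: a disc and an annulus can have analytic boundaries and the same hull. The additional input is the parameterization by a sphere in [1]. All pieces of $\partial\mathcal X$, including the boundaries of holes, lift to one connected front, and the hull exposes part of it. The front also has sheets above the interior of $\mathcal X$, and Lemma 6 shows that they create no ambiguity.

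If the dynamics and the horizon are known, more can be recovered. The proof of Theorem 1 gives $\Lambda=\Lambda'$ by symmetry, and applying $\phi^{-1}$ returns $\mathcal X_0$. The hull at one time then determines the reachable sets at all times.

## VI. Stability and error bounds

In practice, $\mathrm H(\mathcal X)$ is known only approximately. To bound the resulting uncertainty on $\mathcal X$, we fix a priori bounds on the system. Let $\mathcal A_\beta$ be the class of systems that satisfy Assumptions 1–3 with the constant $\beta$, and for which $\beta$ also bounds:

- the horizon $T$ and the norms of all points of $\mathcal X_t$, $t\in[0,T]$;
- the norms of $g^{-1}$, of $f$ and $g$, and of the first two state derivatives of $f$ and $g$, on $[0,T]\times\mathbb R^n$.

Every system satisfying Assumptions 1–3 belongs to some $\mathcal A_\beta$.

**Theorem 3 (Hölder error bound).** *Let $D\subseteq\mathcal S^{n-1}$ be open and nonempty. There are $C,\theta>0$, depending only on $(n,\beta,D)$, such that all $\Sigma,\Sigma'\in\mathcal A_\beta$ satisfy*
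$$d_H(\mathcal X,\mathcal X')\le C\sup_D|\sigma_{\mathcal X}-\sigma_{\mathcal X'}|^\theta .$$
*In particular, $d_H(\mathcal X,\mathcal X')\le C\,d_H(\mathrm H(\mathcal X),\mathrm H(\mathcal X'))^\theta$.*

The algorithm of [1], run on a $\delta$-cover of the sphere, returns a polytope within $O(\delta^2)$ of $\mathrm H(\mathcal X)$ [1, Thm. 2]. By Theorem 3, this polytope determines the non-convex set $\mathcal X$ within $\mathcal A_\beta$ up to an error $O(\delta^{2\theta})$.

The exponent must depend on $\beta$, and the obstruction is present near every non-convex reachable set.

**Lemma 7 (No universal exponent).** *Let $\Sigma$ satisfy Assumptions 1–3, with $\mathcal X$ not convex. For every $\theta>0$, there are $\beta$ and systems $\Sigma_k\in\mathcal A_\beta$ whose reachable sets $\mathcal X^k$ converge to $\mathcal X$ and satisfy*
$$\frac{d_H(\mathrm H(\mathcal X),\mathrm H(\mathcal X^k))^\theta}{d_H(\mathcal X,\mathcal X^k)}\to0 .$$

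## VII. Proofs of Theorem 3 and Lemma 7

Up to the end of the proof of Theorem 3, $c$ and $C$ denote positive constants that depend only on $(n,\beta,D)$. For $z\in\mathcal S^{n-1}$, we use the chart $\kappa_z(a)=(z+a)/\|z+a\|$, $a\in z^\perp$.

**Lemma 8 (Uniform bounds on the front).** *Let $\Sigma\in\mathcal A_\beta$. Then:*

1. *The maps $\phi$ and $\Gamma$ are bi-Lipschitz with constant $C$.*
2. *Each map $\Gamma\circ\kappa_z$ has a holomorphic extension, bounded by $C$, to the complex ball of radius $c$.*
3. *Near each point of $\Lambda$, the function $d_\Lambda^2$ has a holomorphic extension, bounded by $C$, to the complex ball of radius $c$ centered at that point.*

*Proof:* For $\|p\|=1$, we have $\|g^\top p\|\ge1/\beta$. So the normalized Hamiltonian vector field of (6) is $C$-Lipschitz, and the first claim follows from Grönwall's inequality.

Along the arcs that define $\Gamma$, we have $c\le\|p(t)\|\le C$. By Assumption 3, the Taylor series of $h(t,\cdot,\cdot)$ at $(x(t),p(t))$ gives a holomorphic extension, bounded by $C$, on a complex ball of radius $c$. By Grönwall's inequality, complex solutions that start close enough stay in these balls. They depend holomorphically on their initial values, which proves the second claim.

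For the third claim, let $\gamma=\Gamma\circ\kappa_z$ and $\lambda_0=\gamma(0)$. Consider the equation
$$\nabla\gamma(a)^\top(\gamma(a)-\lambda)=0. \tag{13}$$
Its derivative in $a$ at $(0,\lambda_0)$ is $\nabla\gamma(0)^\top\nabla\gamma(0)\succeq cI$. Cauchy's estimates and the implicit function theorem give uniform radii $r_1,r_2$ with the following property. For complex $\lambda$ with $\|\lambda-\lambda_0\|<r_2$, (13) has a unique solution $a(\lambda)$ of norm less than $r_1$, and this solution is holomorphic in $\lambda$.

If $\lambda$ is real, any nearest point of $\Lambda$ lies within $2r_2$ of $\lambda_0$. After reducing $r_2$, the first claim shows that this point is $\gamma(a)$ with $\|a\|<r_1$, and $a$ solves (13). Thus $d_\Lambda^2(\lambda)=\sum_i(\gamma_i(a(\lambda))-\lambda_i)^2$, which gives the extension. ∎

*Proof of Theorem 3:* Let $e=\sigma_{\mathcal X}-\sigma_{\mathcal X'}$ and $\eta=\sup_D|e|$. Since $d_H(\mathcal X,\mathcal X')\le2\beta$, we may assume that $\eta$ is small.

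First, we show that the fronts are close on a set of positive measure. Fix a closed cap $D_1\subset D$ of positive radius. Fix a smooth function $\chi\ge0$, compactly supported in the open cone over $D$, that equals $1$ on $\{sd:1\le s\le2,\ d\in D_1\}$. Support functions are convex, so their Laplacians are nonnegative measures. Their gradients are bounded by $\beta$. Integration by parts gives
$$\int\chi\|\nabla e\|^2=-\int e\,\nabla\chi^\top\nabla e-\int\chi e\,\Delta e\le C\eta+C\eta\int\chi\,\Delta(\sigma_{\mathcal X}+\sigma_{\mathcal X'})\le C\eta .$$
By homogeneity and Chebyshev's inequality, $\|\nabla e\|^2\le C\eta$ on a subset of $D_1$ of measure at least $c$.

Define $q(z)=d_{\Lambda'}^2(\Gamma(z))$. For almost every $d$, Lemma 4 gives $(\nabla\sigma_{\mathcal X}(d),d)\in\Lambda$ and $(\nabla\sigma_{\mathcal X'}(d),d)\in\Lambda'$. So the image of $Z=\{q\le C\eta\}$ under $N$ has measure at least $c$. Since $N$ is $C$-Lipschitz, $Z$ has measure at least $c$.

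Second, we propagate this estimate over the sphere. Lemma 8 gives uniform constants $q_0,R>0$ such that, if $q(z)\le q_0$, then $q\circ\kappa_z$ extends holomorphically to the complex ball of radius $4R$ and is bounded there by $C$. Let $\mathcal C(z)=\kappa_z(B(0,R))$. Lemma 1 gives
$$\left.\begin{array}{l}q(z)\le q_0,\\ q\le\tau\text{ on a subset of }\mathcal C(z)\text{ of measure at least }c\end{array}\right\}\ \Longrightarrow\ q\le C\tau^\vartheta\text{ on }\mathcal C(z). \tag{14}$$

At most $C$ caps $\mathcal C(z)$ with centers in $Z$ are needed to cover $Z$. So (14) applies at some $z_0\in Z$ with $\tau=C\eta$. Every point of the sphere is the end of a chain $z_0,\dots,z_l$ with $l\le C$ and $z_{i+1}\in\mathcal C(z_i)$. Consecutive caps overlap in measure at least $c$. We apply (14) along the chain, taking $\eta$ small enough that the finitely many resulting bounds stay below $q_0$. This gives $q\le C\eta^{2\theta}$ on $\mathcal S^{n-1}$ for a uniform $\theta>0$.

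Finally, the constant $L=L_1L_2$ of Corollary 2 is at most $C$ on $\mathcal A_\beta$. Hence $\sup_{\mathcal X}d_{\mathcal X'}\le C\eta^\theta$. Exchanging the two systems concludes the proof. ∎

To prove Lemma 7, we use two observations about a system that satisfies Assumptions 1 and 2. Write $K=\mathrm H(\mathcal X)$.

*(O1) Small deformations of $\mathcal X$ are reachable sets.* Let $\psi:\mathbb R^n\to\mathbb R^n$ be smooth and bounded with all its derivatives, with $\|\nabla\psi\|\le1/2$. The maps $P_t=\mathrm{id}+\sin(\pi t/(2T))\psi$ are diffeomorphisms. The state $P_t(x(t))$ solves (1) with the data
$$(\partial_tP_t+\nabla P_t\,f)\circ P_t^{-1}\qquad\text{and}\qquad(\nabla P_t\,g)\circ P_t^{-1}.$$
This system satisfies Assumptions 1 and 2, and its reachable set is $(\mathrm{id}+\psi)(\mathcal X)$.

*(O2) If $\mathcal X\ne K$, there are $a\in\mathcal X$, $r>0$, and a unit vector $\nu$ such that $B(a,2r)\subseteq K$ and $d_{\mathcal X}(a+s\nu)=s$ for small $s>0$.* Indeed, $\mathcal X$ has interior points, because $g$ is invertible and $\mathcal W$ has interior points. So the interior of $K$ is connected, meets $\mathcal X$, and is not contained in $\mathcal X$. It therefore contains a point of $\partial\mathcal X$. Take $b\notin\mathcal X$ close to that point, a nearest point $a\in\mathcal X$ to $b$, and $\nu=(b-a)/\|b-a\|$.

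*Proof of Lemma 7:* Take $(a,r,\nu)$ from (O2), and choose $\rho>0$ with $2\rho^2<\theta r^2$. For large $k$, apply (O1) with
$$\psi_k(x)=\exp\big(-k(2\rho^2+\|x-a\|^2)\big)\,\nu .$$
The holomorphic extension of $\psi_k$ is bounded by $e^{-k\rho^2}$ on the strip $\|\operatorname{Im}x\|\le\rho$. So $P_t$ and $P_t^{-1}$ converge uniformly to the identity on a fixed strip, and the new systems belong to a common class $\mathcal A_\beta$. By (O2), $d_H(\mathcal X,\mathcal X^k)=e^{-2k\rho^2}$.

Points of $B(a,r)$ are mapped into $B(a,2r)\subseteq K$. All other points, including the extreme points of $K$, move by at most $e^{-kr^2}$. Hence $d_H(K,\mathrm H(\mathcal X^k))\le e^{-kr^2}$, and the ratio in the statement is at most $e^{-k(\theta r^2-2\rho^2)}$. ∎

## VIII. Characterization for smooth dynamics

Without Assumption 3, the hull never determines a non-convex reachable set. The exact condition is as follows.

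**Theorem 4 (Smooth systems).** *Let $\Sigma$ satisfy Assumptions 1 and 2, and let $K=\mathrm H(\mathcal X)$. The following statements are equivalent:*

*(i) Every $\Sigma'$ that satisfies Assumptions 1 and 2 with $\mathrm H(\mathcal X')=K$ has $\mathcal X'=\mathcal X$.*

*(ii) The extreme points of $K$ are dense in $\partial K$.*

*If they hold, then $\mathcal X=K$. In particular, a reachable set with a strictly convex hull has no holes.*

*Proof:* Assume (ii), and let $\Sigma'$ be as in (i). The set $\mathcal X'$ is closed and contains the extreme points of $K$, so it contains $\partial K$. The system with $f=0$, $g=0$, and initial set $K$ has reachable set $K$ and front
$$\{(y,d)\in K\times\mathcal S^{n-1}:d^\top y=\sigma_K(d)\}.$$
By Lemma 4, this front is contained in $\Lambda'$. Lemma 6 gives $\mathcal X'=K$. The same applies to $\Sigma$, which proves (i) and $\mathcal X=K$.

Assume (i). If $\mathcal X\ne K$, take $(a,r,\nu)$ from (O2). Apply (O1) with $\psi=s\chi\nu$, where $s>0$ is small and $\chi$ is a bump function supported in $B(a,r)$ with $\chi(a)=1$. This changes the reachable set but not its hull, a contradiction. So $\mathcal X=K$.

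If (ii) fails, some $b\in\partial K$ has a neighborhood that contains no extreme point. Let $\chi\ge0$ be a bump function supported there with $\chi(b)=1$, and let $\bar x$ be an interior point of $K$. Apply (O1) with $\psi(x)=s\chi(x)(\bar x-x)$ for small $s>0$. The new reachable set lies in $K$ and contains its extreme points, so its hull is $K$. Its boundary contains the interior point $b+s(\bar x-b)$ of $K$, so it differs from $K$. This contradicts (i). ∎

## IX. Rectangular uncertainty sets and non-invertible $g(t,x)$

Both cases are handled in [1] by approximation. Theorem 1 does not pass to the limit in either case, even for polynomial dynamics.

**Example 2 (Rectangular $\mathcal W$).** Let $\mathcal W=[-1,1]^2$, $\mathcal X_0=\{0\}$, $T=1$, and
$$\dot x_1=w_1,\qquad\dot x_2=a(x_1)w_2 .$$
For $a=2$, the reachable set is $[-1,1]\times[-2,2]$. For $a(x_1)=1+3x_1^2$, we have $|x_2(1)|\le\int_0^1(1+3t^2)\,\mathrm dt=2$, with equality only if $|x_1(t)|=t$ for all $t$. The four corners of the rectangle are reachable, but $(0,2)$ is not. The two reachable sets differ and have the same hull.

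**Example 3 (One missing disturbance channel).** Let $m=n-1$, $\mathcal W=B(0,1)$, $\mathcal X_0=\{0\}$, and $T=1$. For $x=(y,x_n)$ and $\mu\in[0,1/6]$, consider
$$\dot y=w,\qquad\dot x_n=\|y\|^2+\mu\|y\|^2\big(\|y\|^2-6(1-t)^2\big).$$
The rate $\dot x_n$ is nondecreasing in $\|y\|$. If $\|y(1)\|=s$, then $\max(0,t-1+s)\le\|y(t)\|\le t$. The lower bound is attained by waiting and then moving radially, which gives
$$x_n(1)=\int_0^s\big(r^2+\mu r^4-6\mu r^2(s-r)^2\big)\,\mathrm dr=\frac{s^3}3 .$$
The upper bound gives $x_n(1)\le1/3$. Hence $\mathrm H(\mathcal X)=\{\|y\|^3/3\le x_n\le1/3\}$ for every $\mu$.

When $y(1)=0$, the largest value of $x_n(1)$ is attained with $\|y(t)\|=\min(t,1-t)$ and equals $1/12-\mu/8$. So these reachable sets are pairwise different.

In Example 3, extremal arcs branch, since they can leave $y=0$ at any time. The next result covers a class of systems with $m<n$ whose arcs do not branch. It includes the unicycle, for which $g_1=(\cos x_3,\sin x_3,0)$ and $g_2=(0,0,1)$.

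**Assumption 4 (Strongly nonholonomic dynamics).** We have $f=0$, $\mathcal W=B(0,1)$, and $\mathcal X_0=\{x^0\}$. The matrix $g=g(x)$ is analytic and has rank $m\ge2$. For all $x$ and $p\ne0$ with $g(x)^\top p=0$, the matrix $(p^\top[g_i,g_j](x))_{ij}$ formed from the Lie brackets of the columns of $g$ is invertible.

**Theorem 5 (Nonholonomic systems).** *Let $\Sigma$ and $\Sigma'$ satisfy Assumptions 1 and 4. If $\sigma_{\mathcal X}=\sigma_{\mathcal X'}$ on a subset of $\mathcal S^{n-1}$ of positive measure, then $\mathcal X=\mathcal X'$.*

*Proof:* Along an extremal arc, $\xi=g^\top p$ satisfies $\dot\xi=Mw$, where $M_{ij}=p^\top[g_j,g_i]$ is skew-symmetric. Since $\xi=\|\xi\|w$, the norm $\|\xi\|$ is constant. If it is nonzero, the arc solves an analytic differential equation. If it is zero, then $Mw=0$, so $w=0$ and the arc is constant. In both cases, the arc is determined by its value at any one time.

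Limits of extremal arcs are extremal arcs, as in the proof of Theorem 2. So the map $\Gamma:\mathcal S^{n-1}\to\Lambda$ from initial adjoint vectors to normalized terminal values is continuous, and hence a homeomorphism. It is an analytic embedding outside the set $Q=\{z:g(x^0)^\top z=0\}$, which has dimension at most $n-3$. On $Q$, we have $\Gamma(z)=(x^0,z)$.

The closed set $Q\cup\Gamma^{-1}(\Gamma'(Q'))$ has Hausdorff dimension at most $n-3$, because $\Gamma$ is locally bi-Lipschitz outside $Q$. Its complement $\Omega$ in $\mathcal S^{n-1}$ is therefore connected and dense.

Let $Z=\Gamma^{-1}(\Lambda')$. As in the proof of Theorem 1, $N(Z)$ has positive measure. Since $N(Q)=Q$ is null and $N$ is locally Lipschitz outside $Q$, the set $Z\cap\Omega$ has positive measure. It is locally the zero set of an analytic function on $\Omega$, so it equals $\Omega$. By density, $\Lambda\subseteq\Lambda'$.

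By uniqueness, every extremal arc of $\Sigma'$ that ends in $\Lambda'$ starts in $\mathcal X'_0$. Theorem 2 gives $\mathcal X\subseteq\mathcal X'$, and the reverse inclusion follows by symmetry. ∎

## X. Conclusion

For analytic systems under the assumptions of [1], the convex hull determines the reachable set, and it does so with a Hölder error bound. Dropping any one of analyticity, invertibility, or the condition on $\partial\mathcal W$ makes the statement false. The comparison principle needs none of the three.

These results have two limitations. First, they establish uniqueness and stability, but do not provide a reconstruction algorithm. Second, the exponent in Theorem 3 is not explicit, and Lemma 7 shows that recovery from the hull can be badly conditioned. Recovery from the front is Lipschitz by Corollary 2, and the algorithm of [1] already computes samples of the front. An efficient method that turns these samples into a non-convex estimate of $\mathcal X$, without further use of the dynamics, remains to be found.
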